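\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ctx}{C_{\mathrm{tx}}}
\newcommand{\kb}{\bar\kappa}
\allowdisplaybreaks

\begin{document}

\title{Idle Evenly or in Bursts: Asymptotically AoI Optimal Transmission to Many Identical Gossiping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that updates $N$ identical groups of receivers, whose members can gossip only while it idles. One idle slot serves all groups at once, and we ask how such slots should be arranged in time to minimize age of information (AoI) plus transmission cost. Each group is a fixed connected graph, either vertex-transitive or served through one head. Direct links succeed with probability $p$ and gossip links with probability $p_v$. For a fixed transmission cost, we prove that the optimal cost per receiver over all adaptive policies is $N/(2p)+\sqrt{\kappa N/p}+O(N^{1/4})$. Here $\kappa$ is the normalized minimum of a Toeplitz quadratic form built from the group's \emph{spreading profile}. For pairs, $\kappa=(2-p_v)/(2p_v)$ and the error is $O(1)$. A more general formula holds uniformly in the transmission cost. At fixed cost, evenly spaced idling and a constant threshold on the total age difference each attain the optimal $\sqrt N$ term if and only if the profile has a nonnegative Fourier transform. Otherwise, \emph{idling in bursts} reduces this term, by a factor whose supremum over groups is $\sqrt2$. For large fully connected groups and fixed $p_v$, the transition is at $p_v=1/2$. Computing $\kappa$ is NP-hard, even for trees with a head and perfect links.
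\end{abstract}

\section{Introduction}

Receivers that pass status updates to one another can take over part of a transmitter's work. Hasan and Arafa \cite{HA1} measured this benefit by the age of information (AoI), in a model where gossip takes place only when the transmitter idles. With their two receivers, either action helps at most one receiver. The two actions become very different once the transmitter serves many such groups. A transmission still reaches one receiver, whereas an idle slot advances gossip in \emph{every} group and postpones every group's next update. This raises a question about timing: should the idle slots be spread out, or saved up and spent together?

Freshness under prescribed update rates has been analyzed for many gossip topologies, including clustered ones \cite{Yates,Clustered}. Work on optimal control has concentrated on the structure of Markov decision processes (MDPs). Reference \cite{Delfani} finds a threshold policy for an energy-harvesting sensor. Reference \cite{HA1} finds an age-difference threshold for two symmetric receivers whose gossip links are better than their direct links. Analogues for version age appear in \cite{HA2} for two receivers and in \cite{HA3} for one fully connected network with random push gossip. In \cite{HA1,HA2,HA3} the optimal cost is computed numerically. Without gossip, serving the oldest of $N$ symmetric receivers is optimal \cite{Kadota}, and gives age about $N/(2p)$ for link reliability $p$.

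We solve the problem for many copies of a fixed group, up to an error of smaller order than the delay that gossip causes. The leading term $N/(2p)$ is what instantaneous gossip would give, so the next term, $\sqrt{\kappa N/p}$ at fixed transmission cost, is the price of having to idle. We identify $\kappa$ and attain it with a periodic policy that needs no gossip acknowledgments. No ordering between direct and gossip reliability is assumed. We then determine exactly when a constant age-difference threshold attains $\kappa$. It does for pairs and rings. It fails for large fully connected groups with $p_v<1/2$, and every burst length is asymptotically optimal for some fully connected group.

Several ideas come from other fields. The square-root balance between waiting and a shared service is familiar from batch service queues \cite{Deb}. The fact that a negative Fourier component makes soft repelling particles cluster is due to Likos et al. \cite{Likos}, with rigorous high-density results by S\"ut\H{o} \cite{Suto}. Lemma~\ref{lem:fourier} is a discrete form of that criterion, proved with the standard linear programming bound for energy; see, e.g., \cite{CK}. Our contribution is to show that the adaptive control problem reduces to such an energy minimization, to analyze the threshold rule, and to find the optimal patterns for specific groups.

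\section{System Model and MDP Formulation}

There are $N$ disjoint groups, each a copy of a connected graph $\Gamma$ on $m\ge2$ receivers. Either $\Gamma$ is vertex-transitive and the transmitter (TX) can reach every receiver, or $\Gamma$ is arbitrary and TX can reach one designated head in each group.

In slot $t\in\{1,2,\dots\}$, TX sends a fresh update to one reachable receiver or idles. A transmission costs $\Ctx\ge0$ and succeeds with probability $p\in(0,1]$. A success is called a \emph{delivery}, and gives the receiver time stamp $t$ from slot $t+1$ on. In an idle slot, each direction of each edge succeeds with probability $p_v\in(0,1]$ and carries the packet its sender held at the start of the slot. Receivers keep their freshest packet, and all link outcomes are independent. A receiver's age is $t$ minus its time stamp, and initial time stamps are $0$. For $N=1$ and $m=2$ this is the symmetric model of \cite{HA1}, without age truncation.

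The state is the vector of ages, whose mean we denote by $\bar a(t)$. Put
\begin{equation}
T=N/p,\qquad c=\Ctx/(mN).
\end{equation}
The sum AoI plus transmission cost, per receiver, is
\begin{equation}
\rho^\pi=\limsup_{S\to\infty}\frac1S\,\E^\pi\sum_{t\le S}\big[\bar a(t)+c\,\one\{\text{transmit at }t\}\big].
\end{equation}
Let $\rho^*=\inf_\pi\rho^\pi$. Policies may be randomized and may use all past link outcomes, which includes the feedback assumed in \cite{HA1}.

Place a packet at one reachable receiver, and let $Z(j)$ be the fraction of its group that lacks it after $j$ idle slots. The law of $Z$ does not depend on the receiver chosen. The \emph{spreading profile} is $h_j=\E Z(j)$. We have $Z(0)=h_0=1-1/m\ge1/2$ and $h_0>h_1\ge h_2\ge\cdots$. The profile decays geometrically, because any $m$ idle slots complete the spread with probability bounded away from zero. Define
\begin{gather}
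\tau=\sum_{j\ge0}h_j,\qquad b=\sum_{j\ge1}jh_j,\\
\hat h(\omega)=h_0+2\sum_{j\ge1}h_j\cos j\omega,\qquad \kb=\hat h(0)=2\tau-h_0.
\end{gather}

Constants in $O(\cdot)$ depend on the group, $p$, $p_v$ and any quantity declared fixed. They do not depend on $N$ or the policy. We write $o_S(1)$ for a term that vanishes as $S\to\infty$ with everything else fixed.

\section{Policy Visualization and Performance}

Call the transmit slots between the $(i-1)$th and $i$th idle slots \emph{gap} $i$. An empty gap means two consecutive idle slots.

Given a probability vector $x\in\mathbb R^K$, choose integers $n_i\ge0$ with $\sum_i n_i=N$ and $|n_i-Nx_i|<1$. The \emph{pattern policy} $\pi(x)$ repeats the following round: for $i=1,\dots,K$, deliver to the next $n_i$ groups and then idle once. It serves a fixed receiver in each group and repeats each attempt until it succeeds. Fig.~\ref{fig:patterns} shows three examples.

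\begin{figure}[t]
\centering
\begin{tabular}{ll}
Even spacing & \texttt{DDD-DDD-DDD-DDD-DDD-DDD-}\\
Bursts of two & \texttt{DDDDDD-{}-DDDDDD-{}-DDDDDD-{}-}\\
Bursts of three & \texttt{DDDDDDDDD-{}-{}-DDDDDDDDD-{}-{}-}
\end{tabular}
\caption{Rounds with $N=18$ deliveries (D) and $K=6$ idle slots (dashes).}
\label{fig:patterns}
\end{figure}

A delivery holds up the spread of an update made $j$ gaps earlier, for which a fraction $h_j$ of a group is still waiting on average. This leads to the matrix $H_K=(h_{|i-j|})_{i,j\le K}$ and to
\begin{equation}\label{eq:kappa}
e_K=\min_{x\ge0,\ \one^\top x=1}x^\top H_Kx,\qquad \kappa=\lim_{K\to\infty}Ke_K.
\end{equation}
We will show that $\rho^*$ is close to the minimum over $K>0$ of
\begin{equation}\label{eq:Phi}
\Phi(K)=\frac{T+K}{2}+\frac{\kappa T}{2K}+\frac{cT}{T+K}.
\end{equation}
The three terms are the age of a group's freshest member, the wait for gossip, and the transmission cost.

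We compare with two baselines. \emph{Even spacing} is $\pi(x)$ with $x$ uniform. For the second, let $B(t)$ be the sum of the groups' minimum ages, and define the \emph{total age difference}
\begin{equation}
D(t)=N\bar a(t)-B(t).
\end{equation}
For pairs, $D$ is half the sum of the age differences. The \emph{threshold policy} with parameter $\theta>0$ idles when $D(t)\ge\theta T$. Otherwise it serves the oldest reachable receiver of the group with the largest minimum age, breaking ties by index. It therefore visits the groups cyclically. This extends the rule of \cite{HA1}, but with a threshold that does not depend on the minimum ages. We denote its cost by $\rho^\theta$.

At fixed $\Ctx$, both baselines achieve $\kb$ in place of $\kappa$ when tuned optimally. Table~\ref{tab} lists values derived in the next section. To see why bursts can help, take a large fully connected group. One idle slot informs a fraction of about $p_v$, and a second informs nearly everyone. Single idle slots at spacing $G$ give a mean wait of about $G/2+(1-p_v)G$. Double idle slots at spacing $2G$ give about $G$, which is smaller when $p_v<1/2$.

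\begin{table}[t]
\caption{Optimal and baseline constants. Clique entries are limits as $m\to\infty$, with $L\ge2$ and $1/L<\gamma<1/(L-1)$.}
\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Group & $\kappa$ & $\kb$ & Burst length\\
\hline
Pair & $1/p_v-1/2$ & $\kappa$ & 1\\
Ring & $2\tau-h_0$ & $\kappa$ & 1\\
Clique, $p_v\ge1/2$ & $3-2p_v$ & $\kappa$ & 1\\
Clique, $p_v<1/2$ & $2$ & $3-2p_v$ & 2\\
Clique, $p_v=m^{\gamma-1}$ & $L$ & $2L-1$ & $L$\\
\hline
\end{tabular}
\end{table}

\section{Structural Analysis of the Optimal Policy}

\subsection{Properties of the Quadratic Form}

We use the Motzkin--Straus theorem \cite{MS}: if a graph has adjacency matrix $\mathsf A$ and independence number $\alpha$, then
\begin{equation}\label{eq:MS}
x^\top(\mathsf I+\mathsf A)x\ge(\one^\top x)^2/\alpha\quad\text{for all }x\ge0.
\end{equation}

\begin{lemma}[Limit]\label{lem:limit}
The limit in \eqref{eq:kappa} exists, $\tau\le\kappa\le\kb$, and
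\begin{equation}\label{eq:eK}
K/\kappa\le1/e_K\le K/\kappa+8b.
\end{equation}
Every minimizer in \eqref{eq:kappa} has $\max_ix_i\le2\kappa/K$.
\end{lemma}

\begin{proof}
Optimizing over scale gives $1/e_K=\max_{z\ge0}(2\,\one^\top z-z^\top H_Kz)$, attained at $z=x/e_K$. If $z_i>0$ then $(H_Kz)_i=1$, so $z_i\le1/h_0\le2$. Splitting a maximizer into two blocks, or concatenating two maximizers, shows that
\[
0\le 1/e_K+1/e_{K'}-1/e_{K+K'}\le8b.
\]
By Fekete's lemma, $1/(Ke_K)$ converges to its infimum, which is also the supremum of $(1/e_K-8b)/K$. The uniform vector gives $Ke_K\le\kb$. This proves \eqref{eq:eK}, $\kappa\le\kb$, and $x_i=e_Kz_i\le2\kappa/K$.

Finally, $h_{|j|}=\sum_{L\ge1}(h_{L-1}-h_L)\one\{|j|<L\}$. By \eqref{eq:MS}, $\sum_{|i-j|<L}x_ix_j\ge1/\lceil K/L\rceil$. Fatou's lemma now gives $\kappa\ge\sum_LL(h_{L-1}-h_L)=\tau$.
\end{proof}

\begin{lemma}[Fourier criterion]\label{lem:fourier}
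(a) If $(f_j)_{j\ge0}$ is absolutely summable, $f_j\le h_j$ for all $j$, and $\hat f\ge0$, then $\kappa\ge\hat f(0)$.

(b) $\kappa=\kb$ if and only if $\hat h\ge0$.

(c) If $\hat h$ takes a negative value, there is a $W$, independent of $K$, such that every minimizer in \eqref{eq:kappa} has a zero among any $W$ consecutive entries.
\end{lemma}

\begin{proof}
(a) Assume $\hat f(0)>0$. The matrix $G=(f_{|i-j|})_{i,j\le K}$ is positive semidefinite by Parseval's identity. For a minimizer $x$,
\[
e_K\ge x^\top Gx\ge(\one^\top Gx)^2/\one^\top G\one.
\]
Since $\|G\one-\hat f(0)\one\|_1=o(K)$ and $x_i=O(1/K)$, the right side is $(\hat f(0)+o(1))/K$.

(b) If $\hat h\ge0$, take $f=h$. Otherwise $\hat h(\omega)<0$ for some $\omega\in(0,\pi)$, and $x_i\propto1+\cos\omega i$ gives $\kappa\le\kb+\hat h(\omega)/2$.

(c) For large $W$, the vector $(\cos\omega i)_{i\le W}$ shows that $H_W$ has a negative eigenvalue. If the maximizer $z$ in the proof of Lemma~\ref{lem:limit} had $W$ consecutive positive entries, it would violate the second-order optimality condition.
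\end{proof}

\subsection{Properties of the Age Process}

Let $t_k$ be the slot of the $k$th delivery. Let $Y_k$ be the time since the previous delivery to the same group, or since time $0$ if there was none. For $t>t_k$, let $U_k(t)$ be the fraction of that group whose time stamp is below $t_k$. Let $I(t)$ count the idle slots before $t$.

We draw all gossip outcomes in advance, indexed by the number of the idle slot that uses them. Let $Z_k(j)$ be the fraction of the group not reached from the receiver of delivery $k$ by the next $j$ rounds of these outcomes. Given the history through slot $t_k$, the sequence $Z_k$ has the law of $Z$.

For a horizon $S$, let $\nu$ be the number of deliveries and $\beta$ the expected fraction of idle slots. If $R(t)\ge0$ is determined before slot $t$, then
\begin{equation}\label{eq:thin}
\E\sum_{k\le\nu}R(t_k)=p\,\E\sum_{t\le S}R(t)\one\{\text{transmit at }t\}.
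\end{equation}
In particular, $\E\nu=p(1-\beta)S$.

\begin{lemma}[Decomposition]\label{lem:age}
Under any policy,
\begin{equation}\label{eq:D}
D(t)=\sum_{k:\,t_k<t}Y_kU_k(t).
\end{equation}
Moreover, $U_k(t)\le Z_k(I(t)-I(t_k))$, with equality up to and including the slot of the group's next delivery. For every real $y$,
\begin{equation}\label{eq:B}
\sum_{t\le S}B(t)=\Big(y+\frac12\Big)NS-\frac{y^2}2(\nu+N)+\frac12\sum_Y(Y-y)^2,
\end{equation}
where $Y$ runs over $Y_1,\dots,Y_\nu$ and the lengths of the $N$ final, unfinished intervals.
\end{lemma}

\begin{proof}
A receiver with time stamp $\sigma$ exceeds its group's minimum age by the sum of $Y_k$ over the group's deliveries with $\sigma<t_k<t$. Averaging gives \eqref{eq:D}. The set of members with time stamp at least $t_k$ grows by gossip, and otherwise only by later deliveries. This gives the claim on $U_k$. Each interval contributes $Y(Y+1)/2$ to the left side of \eqref{eq:B}, and the lengths sum to $NS$.
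\end{proof}

\begin{lemma}[Gossip noise]\label{lem:noise}
Give each delivery a weight $w_k\in[0,1]$ determined by the history through slot $t_k$. Suppose that $\sum_kw_k\le F$ for a constant $F$, and that the deliveries of positive weight in any one gap go to distinct groups. Put
\[
\eta_{i,j}=\sum_{k\in\mathrm{gap}\,i}w_k(Z_k(j)-h_j),\qquad \xi_i=\sum_{1\le j<i}\eta_{i-j,j}.
\]
Then $\E\sum_i\eta_{i,j}=0$, $\E\sum_i\eta_{i,j}^2\le h_jF$, and $\E\sum_i\xi_i^2=O(F)$.
\end{lemma}

\begin{proof}
Everything before the $i$th idle slot is independent of the gossip outcomes numbered $i$ and higher. Given that history, the terms of $\eta_{i,j}$ are centered and independent, with variances at most $w_kh_j$. Summing over $i$ gives the first two claims. The third follows from Minkowski's inequality and $\sum_j\sqrt{h_j}<\infty$.
\end{proof}

\subsection{The Optimal Cost}

We first evaluate the pattern policies.

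\begin{proposition}\label{prop:pattern}
For every probability vector $x\in\mathbb R^K$,
\[
\rho^{\pi(x)}=\frac{T+K}2+\frac T2\,x^\top H_Kx+\frac{cT}{T+K}+r,
\]
where $-O(1)\le r\le O(1+N\max_ix_i^2)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:age}, delivery $k$ accounts for $Y_k(Y_k+1)/2+Y_kW_k$ in $\sum_t(B+D)$, where $W_k=\sum_{t>t_k}U_k(t)$. After the first round, $Y_k$ is $K$ plus a sum of $N$ geometric variables. It has mean $T+K$ and variance $O(N)$, and is independent of $W_k$.

Each delivery takes $1/p$ slots on average, independently of gossip. Hence
\[
\E W_k\le\tau+\frac1p\sum_{l>k}h_{I(t_l)-I(t_k)}.
\]
Dropping $\tau$ and keeping only the $l$ in the same round gives a lower bound. Now sum over the $k$ of one round. Pairs $(k,l)$ within the round contribute $(n^\top H_Kn-h_0N)/2$, and the other pairs contribute at most $b\max_in_i^2$. Also,
\[
|n^\top H_Kn-N^2x^\top H_Kx|\le\one^\top H_K(n+Nx)\le2\kb N.
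\]
So the average of $\E W_k$ over a round is $\frac T2x^\top H_Kx$, up to an error of the stated size.

A round has mean length $T+K$ and mean transmission cost $cT$. Rounds are i.i.d., and the cost charged to each round after the first is a fixed function of the preceding round, itself and later rounds. The long-run cost is therefore the ratio of the means: Wald's identity gives the upper bound, and the ergodic theorem with Fatou's lemma gives the lower bound.
\end{proof}

An arbitrary policy may react to gossip outcomes, serve the groups unevenly, or serve several members of one group in succession. The next bound covers all of these.

\begin{proposition}\label{prop:lower}
Fix $A>0$. Let $N$ be large enough, $T\le u\le2T$, $y\ge u$, and $0<\delta\le A\sqrt N$. Every policy satisfies
\begin{align}
\frac1S\E\sum_{t\le S}\bar a(t)\ge{}&y+(1-\beta)\Big(\frac{u\delta}T-\frac{y^2}{2T}\Big)\notag\\
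&-\beta\frac{u\delta^2}{2\kappa T}-O(\varepsilon)-o_S(1),\label{eq:lower}
\end{align}
with $\varepsilon=1+\sqrt\delta$. If $\min\hat h>0$, this holds with $\varepsilon=1$.
\end{proposition}

\begin{proof}
\emph{Step 1: marking deliveries.} Put $\lambda=p\delta$ and $v_k=\min(Y_k/u,1)$. Cut the horizon into frames of $F=\lfloor u/8\rfloor$ slots, the last possibly shorter. Note that $\lambda^2=O(F)$. A delivery is a \emph{repeat} if its group had an earlier delivery in the same frame.

Proceeding in time, mark delivery $k$ if it is not a repeat and $R(t_k)<\lambda$, where
\[
R(t)=\sum_l v_lZ_l(I(t)-I(t_l))
\]
and the sum is over the marked deliveries of the current frame with $t_l<t$. Thus $R(t)$ is determined before slot $t$. Set $w_k=v_k$ for marked deliveries and $w_k=0$ for the others. Let $\chi_k$ indicate a repeat.

If the group of a marked delivery $l$ has no repeat in the frame, then $Y_lU_l(t)\ge uv_lZ_l(I(t)-I(t_l))$ for the rest of the frame. Every other term of $R$ is at most $1$. By \eqref{eq:D},
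\[
\sum_{t\le S}D(t)\ge u\sum_{t\le S}R(t)-uF\sum_{k\le\nu}\chi_k.
\]
Checking marked deliveries, repeats and the remaining deliveries separately gives
\[
R(t_k)\ge\lambda+w_k(R(t_k)-\lambda)-\lambda(1-v_k)-\lambda\chi_k.
\]
Write $V=\sum_{k\le\nu}w_k(R(t_k)-\lambda)$. The last two displays and \eqref{eq:thin} give
\begin{align*}
\E\sum_{t\le S}D(t)\ge{}&u\delta\,\E\nu+\frac up\E V\\
&-\E\sum_{k\le\nu}\big[u\delta(1-v_k)+u(F+\delta)\chi_k\big].
\end{align*}
We have $u\delta(1-v_k)\le\delta^2+u^2(1-v_k)^2/4$. A repeat has $v_k\le1/8$, and $F+\delta\le3u/16$ for large $N$, so $u(F+\delta)\chi_k\le u^2(1-v_k)^2/4$. Since $y\ge u$, the bracket is at most $\delta^2+(Y_k-y)^2/2$. Adding \eqref{eq:B} yields
\begin{align}
\E\sum_{t\le S}N\bar a(t)\ge{}&yNS-\frac{y^2}2(\E\nu+N)\notag\\
&+(u\delta-\delta^2)\E\nu+\frac up\E V.\label{eq:step1}
\end{align}

\emph{Step 2: one frame.} The deliveries of a frame with $M-1$ idle slots lie in $M$ consecutive gaps, which we relabel $1,\dots,M$. Let $x_i$ be the frame's total weight in gap $i$. Since $Z_k(0)\ge1/2$, the marking rule gives $x_i\le2\lambda+1$. Define $\eta$ and $\xi$ as in Lemma~\ref{lem:noise}, using the weights of this frame only. For a delivery $k$ of the frame in gap $i$,
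\[
R(t_k)=h_0\sum_{l<k,\ l\in\mathrm{gap}\,i}w_l+\sum_{1\le j<i}h_jx_{i-j}+\xi_i.
\]
The frame's contribution to $V$ is therefore
\begin{equation}\label{eq:frame}
\tfrac12x^\top H_Mx-\lambda\one^\top x+\sum_{i\le M}x_i\xi_i-\tfrac{h_0}2\sum_kw_k^2.
\end{equation}
By \eqref{eq:eK}, the first two terms total at least
\[
-\frac{\lambda^2}{2e_M}\ge-\frac{\lambda^2(M-1)}{2\kappa}-O(F).
\]
The last term is at least $-F$. Since $\|x\|_2^2\le(2\lambda+1)F$, Lemma~\ref{lem:noise} and Cauchy--Schwarz bound the expected absolute value of the third term by $O(F\sqrt{1+\lambda})$. Hence the expectation of \eqref{eq:frame} is at least
\begin{equation}\label{eq:framebound}
-\frac{\lambda^2}{2\kappa}\E(M-1)-O(\varepsilon F).
\end{equation}
Summing over frames, $\E V\ge-\lambda^2\beta S/(2\kappa)-O(\varepsilon(S+F))$. Substituting in \eqref{eq:step1} and dividing by $NS$ proves \eqref{eq:lower}.

\emph{Step 3: the case $\mu=\min\hat h>0$.} It suffices to prove \eqref{eq:framebound} with $\varepsilon=1$. Here $\kappa=\kb$ and $\|\kappa\one-H_M\one\|_1\le2b$. With $z=x-(\lambda/\kappa)\one\in\mathbb R^M$, expression \eqref{eq:frame} equals
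\[
\tfrac12z^\top H_Mz+\sum_{i\le M}z_i\xi_i+\frac\lambda\kappa\sum_{i\le M}\xi_i-\frac{\lambda^2M}{2\kappa}+O(F).
\]
As $z^\top H_Mz\ge\mu\|z\|_2^2$, the first two terms total at least $-\sum_i\xi_i^2/(2\mu)$, whose expectation is $-O(F)$. Next,
\[
\sum_{i\le M}\xi_i=\sum_{j\ge1}\sum_i\eta_{i,j}-\sum_{j\ge1}\ \sum_{M-j<i\le M}\eta_{i,j}.
\]
The first double sum has mean zero. By Cauchy--Schwarz, the second has expected absolute value at most $\sum_j\sqrt{jh_jF}=O(\sqrt F)$. Since $\lambda\sqrt F=O(F)$, the claim follows.
\end{proof}

These two bounds meet, which gives our main result.

\begin{theorem}\label{thm:main}
Let $K^*>0$ minimize \eqref{eq:Phi}. Uniformly in $N\ge1$ and $\Ctx\ge0$,
\[
\Phi(K^*)-O\big(1+\sqrt{N/K^*}\big)\le\rho^*\le\Phi(K^*)+O(1).
\]
The upper bound is achieved by $\pi(x)$ whenever $K^*\le K\le K^*+O(1)$ and
\begin{equation}\label{eq:optpattern}
x^\top H_Kx\le\kappa/K,\qquad \max_ix_i=O(1/K),
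\end{equation}
which holds for every minimizer in \eqref{eq:kappa}. For fixed $\Ctx$,
\begin{equation}\label{eq:main}
\rho^*=\frac N{2p}+\sqrt{\frac{\kappa N}p}+O(N^{1/4}).
\end{equation}
If $\min\hat h>0$, all these errors are $O(1)$.
\end{theorem}

\begin{proof}
The function $\Phi$ is strictly convex. With $u=T+K^*$ and $\delta=\kappa T/K^*$, the equation $\Phi'(K^*)=0$ gives
\begin{equation}\label{eq:foc}
c=\frac{u^2}{2T}-\frac{\kappa u^2}{2K^{*2}},\qquad
\Phi(K^*)=u+\frac\delta2-\frac{u\delta^2}{2\kappa T}.
\end{equation}
As $c\ge0$, we have $K^*\ge\sqrt{\kappa T}\ge\delta$. The upper bound follows from Proposition~\ref{prop:pattern}, Lemma~\ref{lem:limit} and $\Phi'\le1/2$.

Suppose $K^*\le T$. For bounded $N$, $\Phi(K^*)$ is bounded and there is nothing to prove. Otherwise apply Proposition~\ref{prop:lower} with $y=u+\delta/2$, and add the transmission cost $c(1-\beta)$. By \eqref{eq:foc},
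\[
c+\frac{u\delta}T-\frac{y^2}{2T}=-\frac{u\delta^2}{2\kappa T}-\frac{\delta^2}{8T}.
\]
So for every $\beta$ the bound is at least $\Phi(K^*)-\kappa/8-O(\varepsilon)-o_S(1)$.

Suppose $K^*>T$. Then \eqref{eq:B} with $y=\sqrt{2cT}$, together with $D\ge0$, gives
\[
\rho^*\ge\sqrt{2cT}=u\sqrt{1-\kappa T/K^{*2}}\ge u-2\kappa,
\]
while $\Phi(K^*)\le u+\kappa/2$.

Finally, $0\le\Phi(K^*)-T/2-\sqrt{\kappa T}\le c$, which gives \eqref{eq:main}.
\end{proof}

We call a family of patterns \emph{optimal} if it satisfies \eqref{eq:optpattern}. This condition involves only the group and $p_v$. Thus $p$ and $\Ctx$ affect how many idle slots a round should contain, but not which arrangements of them are optimal.

\subsection{When an Age-Difference Threshold Suffices}

Two facts hold under the threshold policy. First, by \eqref{eq:D} and $\sum_{k\le\nu}Y_k\le NS$,
\begin{equation}\label{eq:little}
\theta T\beta\le\frac1S\E\sum_{t\le S,\ t\text{ idle}}D(t)\le\tau N.
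\end{equation}
Second, a delivery with $k>N$ has $Y_k\ge N$, and leaves its group contributing at least $N/2$ to $D$. So if $\hat n=2\theta/p+1$ is less than $N$, a gap contains at most $\hat n$ such deliveries, and they go to distinct groups.

\begin{proposition}\label{prop:threshold}
Fix $\Ctx$ and $0<s_0<s_1$. For $s_0\le\theta/\sqrt N\le s_1$, $K=\tau N/\theta$ and $N$ large enough,
\[
\rho^\theta=\frac{T+K}2+\frac{\kb T}{2K}+O(N^{1/4}).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: $Y_k$ is close to $T$.} Let $\|\cdot\|_4$ be the $L^4$ norm, and let $Q_k$ count the idle slots between $t_{k-N}$ and $t_k$, with $t_l=0$ for $l\le0$. The sum of $D$ over these slots is at least $\theta TQ_k$. We bound this sum using \eqref{eq:D}.

Deliveries $l\ge k-N$ contribute at most $\sum_lY_l\sum_jZ_l(j)$, of norm $O(N)\max_{l<k}\|Y_l\|_4$. For older deliveries, note that $D(t_{k-N})<\theta T$ and that a nonzero $U_l$ is at least $1/m$. Those still spreading at $t_{k-N}$ thus have $\sum_lY_l\le m\theta T$. Each finishes within a number of idle slots of conditional norm $O(1)$. Hence
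\[
\|Q_k\|_4=O\big(1+N^{-1/2}\max_{l<k}\|Y_l\|_4\big).
\]
Since $Y_k-Q_k$ is a sum of $\min(k,N)$ independent geometric variables, induction gives $\|Y_k\|_4\le2T$ for large $N$. Consequently, for $k>N$,
\begin{equation}\label{eq:moments}
\|Q_k\|_4+\|Y_k-T\|_4=O(\sqrt N).
\end{equation}

\emph{Step 2: the gaps are nearly equal.} For a sequence indexed by idle slots, write $\|X\|_S^2=S^{-1}\E\sum_{i\le I(S+1)}X_i^2$. By the moment bounds, the first $N$ deliveries and the unfinished gap and intervals at time $S$ contribute only $o_S(1)$ terms below, and we omit them.

Let $n_i$ count the deliveries in gap $i$, and put $q_i=\sum_{0\le j<i}h_jn_{i-j}$. Between two deliveries to one group there are at least $J=\lfloor N/\hat n\rfloor$ idle slots. Consider a slot $t$ in gap $i$, or the idle slot that ends it, preceded by $r$ deliveries of that gap. By Lemma~\ref{lem:age},
\begin{equation}\label{eq:approx}
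|D(t)/T-q_i+h_0(n_i-r)|\le\zeta_i,
\end{equation}
where $\xi$ is formed with unit weights up to time $S$ and
\[
\zeta_i=|\xi_i|+\sum_{j\ge0}\ \sum_{k\in\mathrm{gap}\,i-j}\Big(\Big|\frac{Y_k}T-1\Big|+\one\{j\ge J\}\Big)Z_k(j).
\]
Lemma~\ref{lem:noise} gives $\|\xi\|_S=O(1)$. By Cauchy--Schwarz within gaps and \eqref{eq:moments}, the $j$th summand has squared norm $O(\hat nh_j(1/N+\one\{j\ge J\}))$. Both $\hat n$ and $J$ have order $\sqrt N$, so $\|\zeta\|_S=O(1)$.

Only deliveries increase $D$. At an idle slot we therefore have $0\le D/T-\theta\le Y_k/T$, where $k$ is the latest delivery. Delivery $k$ is the latest for at most $Q_{k+1}$ idle slots, and $\E[(Y_k/T-1)^2Q_{k+1}]=O(1)$ by \eqref{eq:moments}. With \eqref{eq:approx}, this gives $\|q-\theta\|_S=O(1)$.

Let $\mathcal H(z)=\sum_{j\ge0}h_jz^j$. Then
\[
(1-z)\mathcal H(z)=h_0-\sum_{j\ge1}(h_{j-1}-h_j)z^j.
\]
The coefficients in the last sum are nonnegative and total $h_0$, and the first is positive. So the right side vanishes in $|z|\le1$ only at $z=1$, where $\mathcal H(1)=\tau$. Hence $1/\mathcal H$ is analytic near the closed disc, and its coefficients decay geometrically and sum to $1/\tau$. Convolving $q$ with them gives
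\begin{equation}\label{eq:equal}
\|n-\bar n\|_S=O(1),\qquad \bar n=\theta/\tau=N/K.
\end{equation}

\emph{Step 3: the cost.} By \eqref{eq:little}, $\beta=O(N^{-1/2})$. By \eqref{eq:equal}, $p(1-\beta)=\bar n\beta+O(\sqrt\beta)$, so $\beta T=K+O(N^{1/4})$. Using \eqref{eq:B} with $y=T$ and \eqref{eq:moments}, the time average of $\E B/N$ is
\[
T/2+\beta T/2+O(1)=(T+K)/2+O(N^{1/4}).
\]
By \eqref{eq:approx}, the mean of $D(t_k)/T$ over the deliveries of gap $i$ is within $\zeta_i$ of $q_i-h_0(n_i+1)/2$. It therefore differs from $\theta-h_0\bar n/2=\kb\bar n/2$ by a sequence of norm $O(1)$. Since $\|n\|_S\le\sqrt{\hat n}$, Cauchy--Schwarz gives
\[
\frac1S\E\sum_{k\le\nu}\frac{D(t_k)}T=p(1-\beta)\frac{\kb\bar n}2+O(N^{1/4}).
\]
By \eqref{eq:thin} and \eqref{eq:little}, the time average of $\E D/N$ is $\kb T/(2K)+O(N^{1/4})$. The transmission cost is at most $c=O(1)$.
\end{proof}

The threshold rule thus drives the system toward even spacing, whether or not even spacing is good for the group.

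\begin{theorem}\label{thm:threshold}
Fix $\Ctx$ and let $N\to\infty$. The least cost of even spacing over all $K$, and the infimum of $\rho^\theta$ over all $\theta>0$, both equal
\[
\frac N{2p}+\sqrt{\frac{\kb N}p}+O(N^{1/4}).
\]
Each is $\rho^*+o(\sqrt N)$ if and only if $\hat h\ge0$. In all cases $1\le\sqrt{\kb/\kappa}<\sqrt2$.
\end{theorem}

\begin{proof}
For uniform $x$, we have $x^\top H_Kx\ge h_0/K$ and $x^\top H_Kx=\kb/K-O(K^{-2})$. In Proposition~\ref{prop:pattern}, the first estimate excludes $K$ below a small multiple of $\sqrt N$. The second then gives the stated minimum, at $K=\lceil\sqrt{\kb T}\rceil$.

For thresholds, Proposition~\ref{prop:threshold} gives the same minimum on $[s_0\sqrt N,s_1\sqrt N]$ when $s_0$ is small and $s_1$ is large. It remains to exclude the other values of $\theta$.

If $\theta<s_0\sqrt N$, the bound on gaps gives $\beta\ge p/(\hat n+1)-o_S(1)$. Then \eqref{eq:B} with $y=T$ gives $\rho^\theta\ge T/2+N/(2\hat n+2)$. If $\theta>s_1\sqrt N$, then \eqref{eq:little} gives $\beta\le\beta_1=\tau p/(s_1\sqrt N)$. Proposition~\ref{prop:lower} with $u=y=T$ and $\delta=4\sqrt{\kb T}$ yields
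\[
\rho^\theta\ge T/2+\delta\big(1-\beta_1-\beta_1\delta/(2\kappa)\big)-O(N^{1/4}).
\]
For suitable $s_0$ and $s_1$ and large $N$, both bounds exceed $T/2+2\sqrt{\kb T}$.

The last two claims follow from \eqref{eq:main}, Lemma~\ref{lem:fourier}(b), and $\kappa\le\kb<2\tau\le2\kappa$.
\end{proof}

\subsection{Optimal Patterns for Specific Groups}

When the criterion fails, Lemma~\ref{lem:fourier}(c) shows that every minimizing pattern contains bursts throughout the round. We now identify the patterns in several cases. We use the Fej\'er kernel
\[
\phi_L(\omega)=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\cos j\omega=\frac{1-\cos L\omega}{L(1-\cos\omega)}.
\]

\begin{corollary}\label{cor:even}
Even spacing is an optimal pattern for pairs and rings with any $p_v$, and for cliques with $p_v\ge1/2$. For $N$ pairs and fixed $\Ctx$,
\[
\rho^*=\frac N{2p}+\sqrt{\frac{(2-p_v)N}{2p\,p_v}}+O(1).
\]
\end{corollary}

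\begin{proof}
We use P\'olya's convexity argument. Summation by parts gives $\hat h=\sum_{L\ge1}L(h_{L-1}-2h_L+h_{L+1})\phi_L$. So a convex profile has $\hat h\ge h_0-2h_1+h_2\ge0$.

For pairs, $h_j=(1-p_v)^j/2$. Hence $\hat h\ge p_v^2/2$ and $\kb=1/p_v-1/2$. On a ring, the expected number of newly informed receivers in a slot is $2p_v$, $2p_v-p_v^2$ or $0$, according as at least two, one or none are uninformed. This can only fall with time, so $h$ is convex. On a clique with $p_v\ge1/2$, we have $h_{j+1}\le h_j/2$, which implies convexity. Now apply Lemma~\ref{lem:fourier}(b) and Theorem~\ref{thm:main}.
\end{proof}

By \emph{bursts of length $L$} we mean the pattern in which $L$ divides $K$ and $x$ is uniform on the indices congruent to $1$ modulo $L$.

\begin{proposition}\label{prop:burst}
Let $L\ge2$ and $a=h_0+2\sum_{k\ge1}h_{kL}$. Suppose
\[
h_j\ge a(1-j/L)\ \ (0<j<L),\qquad 4L\sum_{k\ge1}k^2h_{kL}\le a.
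\]
Then $\kappa=La$, and bursts of length $L$ are an optimal pattern.
\end{proposition}

\begin{proof}
These bursts have $x^\top H_Kx\le La/K$. For the converse, put $f_j=h_j$ when $L$ divides $j$, $f_j=a(1-j/L)$ for $0<j<L$, and $f_j=0$ otherwise. Then $f\le h$. Using $1-\cos kz\le k^2(1-\cos z)$,
\begin{align*}
\hat f(\omega)&=a\phi_L(\omega)-2\sum_{k\ge1}h_{kL}(1-\cos kL\omega)\\
&\ge(1-\cos L\omega)\Big(\frac a{2L}-2\sum_{k\ge1}k^2h_{kL}\Big)\ge0.
\end{align*}
Lemma~\ref{lem:fourier}(a) gives $\kappa\ge\hat f(0)=La$.
\end{proof}

\begin{corollary}\label{cor:clique}
Let $\Gamma$ be a clique on $m$ receivers.

(a) Bursts of length two are an optimal pattern, and $\kappa<\kb$, if $p_v<1/2$ and
\[
(1-p_v)^2(1-p_v^2)^{m-2}\le\min\Big\{\frac1{12},\frac{1-2p_v}{3-2p_v}\Big\}.
\]

(b) Fix $L\ge2$ and $1/L<\gamma<1/(L-1)$, and let $p_v=m^{\gamma-1}$. For each large enough $m$, bursts of length $L$ are an optimal pattern. As $m\to\infty$, $\kappa\to L$ and $\kb\to2L-1$.
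\end{corollary}

\begin{proof}
The ratio $\epsilon_j=h_j/h_0$ is the probability that a given other receiver is uninformed after $j$ idle slots. Restarting the spread from the first receiver shows that $\epsilon_{i+j}\le\epsilon_i\epsilon_j$.

(a) The left side of the hypothesis is $\epsilon=\epsilon_2$. It gives
\[
a\le h_0\frac{1+\epsilon}{1-\epsilon}\le2h_1,\quad
8\sum_{k\ge1}k^2\epsilon^k=\frac{8\epsilon(1+\epsilon)}{(1-\epsilon)^3}\le1.
\]
So Proposition~\ref{prop:burst} applies, and $\kb\ge a+2h_1+2h_3>2a=\kappa$.

(b) The expected number informed after $L-1$ slots is at most $(1+mp_v)^{L-1}=o(m)$, so $h_{L-1}\to1$.

To see that $\epsilon_L\to0$, fix a target and split the other $m-2$ receivers into $L-1$ layers of size at least $m/(2L)$. Suppose that at least $r$ receivers are informed, where $1\le r\le1/p_v$. Each member of the next layer hears one of them in the next slot with probability at least $rp_v/2$, independently. By Chebyshev's inequality, at least $rmp_v/(8L)$ do so with probability tending to one. Since $(mp_v)^{L-2}p_v\to0$, this step can be applied $L-1$ times. It leaves at least $r=(mp_v/(8L))^{L-1}$ informed receivers. Now $rp_v\to\infty$, so the target is informed in slot $L$ with probability tending to one.

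Finally, $h_j\le\epsilon_L^{\lfloor j/L\rfloor}$ gives $\sum_{j\ge L}j^2h_j\to0$. Thus $a\to1$, $\kb\to2L-1$, and Proposition~\ref{prop:burst} applies for large $m$.
\end{proof}

For example, at $p_v=0.3$ part (a) applies to every $m\ge21$. Part (b) shows that the constant $\sqrt2$ in Theorem~\ref{thm:threshold} cannot be lowered. For general groups, the optimal pattern can encode a hard combinatorial problem.

\begin{theorem}\label{thm:hard}
It is NP-hard to compute $\kappa$ within additive error $1/(2m)$, even when $\Gamma$ is a tree with a head and $p_v=1$.
\end{theorem}

\begin{proof}
Computing the clique number of a circulant graph is NP-hard \cite{CGV}. By taking complements, so is computing its independence number $\alpha$. Given a circulant graph on $\mathbb Z_P$, let $A_j=1$ if $j$ is equal or adjacent to $0$ modulo $P$, and $A_j=0$ otherwise. Put $g_j=(P-j)(P+A_j)$ for $0\le j\le P$. Then $g_{j-1}-g_j\ge j\ge1$. Take a tree, rooted at its head, with $g_{j-1}-g_j$ vertices at depth $j$ for $1\le j\le P$. It has $m=P^2+P+1$ and $h_j=g_j/m$ for $j\le P$, and $h_j=0$ afterwards.

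Extend a probability vector $x\in\mathbb R^K$ by zeros. Let $\mathcal W$ run over the $K+P-1$ windows of $P$ consecutive integers that meet $[1,K]$. By \eqref{eq:MS} and Cauchy--Schwarz,
\begin{align*}
m\,x^\top H_Kx&=\sum_{\mathcal W}\sum_{i,j\in\mathcal W}(P+A_{i-j})x_ix_j\\
&\ge\Big(P+\frac1\alpha\Big)\sum_{\mathcal W}\Big(\sum_{i\in\mathcal W}x_i\Big)^2\\
&\ge\Big(P+\frac1\alpha\Big)\frac{P^2}{K+P-1}.
\end{align*}
The uniform vector on the periodic extension of a maximum independent set attains this bound asymptotically. So $m\kappa=P^3+P^2/\alpha$. Distinct values of $\alpha\le P$ give values of $m\kappa$ that differ by more than $1$.
\end{proof}

\section{Conclusion}

For many identical groups that gossip only while their transmitter idles, we determined the optimal cost through its second-order term and attained it with a periodic policy. At fixed transmission cost, a constant age-difference threshold attains that term exactly when the spreading profile has a nonnegative Fourier transform. In the other cases, the transmitter gains by idling in bursts. Our estimates keep the group fixed as $N$ grows, and we do not know whether the $O(N^{1/4})$ error can always be reduced to $O(1)$. Unequal groups and groups that grow with $N$ remain open.

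\end{document}
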